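# A short proof of minimaxity of the James–Stein covariance estimator using powers of a diagonal matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the James–Stein estimator of a $p\times p$ normal covariance matrix, based on a Wishart matrix with $n\ge p$ degrees of freedom, is minimax relative to the Stein loss. The least favorable priors are the distributions of $U\Lambda^kU^t$, $k=1,2,\dots$, for one explicit random pair consisting of a unit lower triangular matrix $U$ and a diagonal matrix $\Lambda$. The proof is a change of variables followed by Fatou's lemma. It uses neither the Hunt–Stein theorem nor any property of Bayes estimators.

*AMS subject classifications:* primary 62C20; secondary 62H12

*Keywords:* Commutator subgroup; Covariance matrix; Least favorable prior; Minimaxity; Stein's loss; Wishart distribution

## 1. Introduction

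Suppose that $S$ has the Wishart distribution $\mathcal W_p(n,\Sigma)$, where $n\ge p$ and $\Sigma$ belongs to the cone $\mathcal P$ of $p\times p$ positive definite matrices. An estimator of $\Sigma$ is a measurable function $\delta$ of $S$ with values in $\mathcal P$. It is evaluated by the Stein loss

$$L(\delta,\Sigma)=\operatorname{tr}\Sigma^{-1}\delta-\log|\Sigma^{-1}\delta|-p, \tag{1.1}$$

and its risk is written $R(\delta,\Sigma)$.

Let $\mathcal T^+$ be the group of lower triangular matrices with positive diagonal. Its commutator subgroup $\mathcal T^{(1)}$ consists of the elements with unit diagonal. Factor $S=TT^t$ with $T\in\mathcal T^+$, and put

$$\delta^{JS}=TDT^t,\qquad D=\operatorname{diag}(d_1,\dots,d_p),\qquad d_i=(n+p-2i+1)^{-1}. \tag{1.2}$$

Minimaxity of $\delta^{JS}$ is due to Stein [8] and James and Stein [4]. The classical proof appeals to the solvability of $\mathcal T^+$ and to the Hunt–Stein theorem in the form given by Kiefer [5]; see also [2]. Tsukuma and Kubokawa [11] constructed a least favorable sequence of priors by truncating an invariant measure, following a method of Girshick and Savage [3] and Kubokawa [6].

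Tsukuma [10] started from the factorization $S=T_1T_0T_1^t$, with $T_1\in\mathcal T^{(1)}$ and $T_0=\operatorname{diag}(t_1,\dots,t_p)$. His main theorem establishes, through a least favorable sequence, the minimaxity of

$$\delta^{BI}=T_1\operatorname{diag}(d_1t_1,\dots,d_pt_p)T_1^t .$$

Since $T=T_1T_0^{1/2}$, this estimator equals $\delta^{JS}$.

The closest work to the present paper is that of Maruyama and Strawderman [7], who simplified the Bayesian proof by using Gaussian priors with standard deviations $k$ and $k^{(i-j)k}$. They express the Bayes estimator for each prior, show in a separate lemma that after normalization it converges to $\delta^{JS}$, and then apply Fatou's lemma.

We remove the analysis of Bayes estimators altogether. If the parameter is exchanged for the observation as the variable of integration, an arbitrary estimator enters the inner expectation only as a constant matrix. What remains to be checked about the priors is that $e^{k(x_i-x_j)}\to0$ when $x_i<x_j$.

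The ingredients have precedents. Averaging over nearly invariant sets underlies [3,5], and rescaling to a fixed prior before applying Fatou's lemma is done in [7,11]. Contraction of $\mathcal T^{(1)}$ under diagonal conjugation is a standard device in Lie theory. Takemura and Sheena [9] related widely dispersed eigenvalues to the minimax risk. The contribution here is the short proof obtained by combining these ideas.

Section 2 computes the risk of $\delta^{JS}$. Section 3 gives the priors and completes the proof. Section 4, which is not needed for the main theorem, applies the same argument to other priors and losses. Section 5 contains some remarks.

## 2. Risk of the invariant estimator

For $A\in\mathcal P$ with eigenvalues $\lambda_1,\dots,\lambda_p$, define

$$\ell(A)=\operatorname{tr}A-\log|A|-p=\sum_{i=1}^p(\lambda_i-\log\lambda_i-1).$$

This function is continuous and nonnegative, and $\ell(I)=0$. Moreover, $\ell(A_k)\to\infty$ whenever $A_k$ eventually leaves every compact subset of $\mathcal P$.

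Write $\Sigma=GG^t$ with $G\in\mathcal T^+$, so that $L(\delta,\Sigma)=\ell(G^{-1}\delta G^{-t})$. By the Bartlett decomposition [1, Section 7.2], $T$ is distributed as $GZ$, where $Z\in\mathcal T^+$ has independent entries with

$$z_{ii}^2\sim\chi^2_{n-i+1},\qquad z_{ij}\sim N(0,1)\quad(i>j).$$

From now on $E$ denotes expectation over $Z$.

Every estimator, invariant or not, can be written as $\delta=T\Phi(T)T^t$ for a measurable map $\Phi:\mathcal T^+\to\mathcal P$. Its risk is then

$$R(\delta,GG^t)=E\big[\ell\big(Z\,\Phi(GZ)\,Z^t\big)\big]. \tag{2.1}$$

The following calculation is that of [4].

**Lemma 2.1.** *Let*

$$R_0=\sum_{i=1}^p\big\{\log(n+p-2i+1)-E[\log\chi^2_{n-i+1}]\big\}.$$

*Then $E[\ell(ZAZ^t)]\ge R_0$ for every $A\in\mathcal P$, with equality at $A=D$. In particular, $\delta^{JS}$ has constant risk $R_0$.*

**Proof.** The off-diagonal entries of $Z^tZ$ have mean zero, and its $i$th diagonal entry has mean $(n-i+1)+(p-i)$. Thus $E[Z^tZ]=D^{-1}$, and

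$$E[\ell(ZAZ^t)]=\operatorname{tr}D^{-1}A-\log|A|-E[\log|Z|^2]-p=R_0+\ell(D^{-1/2}AD^{-1/2}).\qquad\square$$

## 3. Minimaxity and a least favorable sequence of priors

Identify $\mathcal T^{(1)}\times\mathbb R^p$ with $\mathbb R^m$, $m=p(p+1)/2$, by giving $\omega=(U,x)$ the coordinates $u_{ij}$ $(i>j)$ and $x_i$. With $X=\operatorname{diag}(x)$, the map

$$G_k(\omega)=Ue^{kX}$$

is a bijection from $\mathbb R^m$ onto $\mathcal T^+$ for each positive integer $k$. Let $Q$ be the open unit cube

$$Q=\{\omega:\ 0<u_{ij}<1\ \ (i>j),\quad -i<x_i<1-i\ \ (1\le i\le p)\}.$$

On $Q$ we have $x_1>\dots>x_p$. Define the prior $\pi_k$ as the distribution of

$$\Sigma=G_k(\omega)G_k(\omega)^t=U\Lambda^kU^t,\qquad \Lambda=e^{2X},$$

when $\omega$ is uniform on $Q$.

For $z\in\mathcal T^+$, let $h_{k,z}$ be right multiplication by $z^{-1}$ in these coordinates:

$$G_k(h_{k,z}(\omega))=G_k(\omega)z^{-1}. \tag{3.1}$$

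**Lemma 3.1.** *For each $z\in\mathcal T^+$, the bijection $h_{k,z}$ preserves Lebesgue measure, and $h_{k,z}(\omega)\to\omega$ as $k\to\infty$ whenever $x_1>\dots>x_p$.*

**Proof.** Write $z^{-1}=Ve^{Y}$ with $V\in\mathcal T^{(1)}$ and $Y=\operatorname{diag}(y)$. Then

$$h_{k,z}(U,x)=(UV_k,\ x+y/k),\qquad V_k=e^{kX}Ve^{-kX}\in\mathcal T^{(1)}.$$

For fixed $x$, the map $U\mapsto UV_k$ is affine in the $u_{ij}$, and its linear part is triangular with unit diagonal. The vector $x$ is only translated. Hence Lebesgue measure is preserved. For $i>j$, the $(i,j)$ entry of $V_k$ is $v_{ij}e^{k(x_i-x_j)}$, which tends to zero. $\square$

For a prior $\pi$, write $r(\pi,\delta)=\int R(\delta,\Sigma)\,\pi(d\Sigma)$ and $r(\pi)=\inf_\delta r(\pi,\delta)$. The sequence $\{\pi_k\}$ is called least favorable if $r(\pi_k)\to\sup_\pi r(\pi)$.

**Theorem 3.1.** *Let $n\ge p\ge1$. Relative to the Stein loss (1.1), the sequence $\{\pi_k\}$ is least favorable, with $r(\pi_k)\to R_0$, and $\delta^{BI}=\delta^{JS}$ is minimax among all estimators.*

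**Proof.** Let $\delta_k=T\Phi_k(T)T^t$ be any sequence of estimators, and put $A_k(\omega)=\Phi_k(G_k(\omega))$. By (2.1) and Tonelli's theorem,

$$r(\pi_k,\delta_k)=E\int 1_Q(\omega)\,\ell\big(Z\,\Phi_k(G_k(\omega)Z)\,Z^t\big)\,d\omega .$$

For fixed $Z$, replace $\omega$ by $h_{k,Z}(\omega)$. By (3.1) and Lemma 3.1, this gives

$$r(\pi_k,\delta_k)=\int f_k(\omega)\,d\omega,\qquad f_k(\omega)=E\big[1_Q(h_{k,Z}(\omega))\,\ell\big(ZA_k(\omega)Z^t\big)\big]. \tag{3.2}$$

The matrix $A_k(\omega)$ does not depend on $Z$.

Fix $\omega\in Q$, and take a subsequence along which $f_k(\omega)$ tends to its lower limit. Along a further subsequence, $A_k(\omega)$ either converges to some $A\in\mathcal P$ or eventually leaves every compact subset of $\mathcal P$. Since $Q$ is open, Lemma 3.1 shows that for each value of $Z$ the indicator in (3.2) equals one for all large $k$. The integrand defining $f_k(\omega)$ therefore tends to $\ell(ZAZ^t)$ in the first case and to $\infty$ in the second. In both cases, Fatou's lemma and Lemma 2.1 give

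$$\liminf_{k\to\infty}f_k(\omega)\ge R_0 .$$

As $f_k\ge0$ and $Q$ has volume one, Fatou's lemma applied to (3.2) yields

$$\liminf_{k\to\infty}r(\pi_k,\delta_k)\ge R_0. \tag{3.3}$$

Every prior satisfies $r(\pi)\le r(\pi,\delta^{JS})=R_0$. Choosing $\delta_k$ with $r(\pi_k,\delta_k)\le r(\pi_k)+1/k$ in (3.3) shows that $r(\pi_k)\to R_0$, so $\{\pi_k\}$ is least favorable. Finally, every estimator satisfies $\sup_\Sigma R(\delta,\Sigma)\ge r(\pi_k)$ for all $k$. Its maximum risk is thus at least $R_0$, the constant risk of $\delta^{JS}$. $\square$

## 4. Other priors and other losses

The preceding proof uses little about either the cube or the Stein loss. In this section, let $\mathcal A$ be either $\mathcal P$ or its closure, and let estimators take values in $\mathcal A$. Let the loss be $\ell(G^{-1}\delta G^{-t})$, where $\ell:\mathcal A\to[0,\infty)$ is now any continuous function with compact sublevel sets. Assume that some $A_0\in\mathcal A$ minimizes $E[\ell(ZAZ^t)]$, with a finite minimum, again denoted by $R_0$.

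**Theorem 4.1.** *Let $n\ge p$, and let the loss satisfy the assumptions above. Let $G_k:\mathbb R^m\to\mathcal T^+$ be homeomorphisms, and define $h_{k,z}$ by (3.1). Let $q$ be a lower semicontinuous probability density on $\mathbb R^m$. Suppose that, for every $z\in\mathcal T^+$,*

(i) *each $h_{k,z}$ preserves Lebesgue measure;*

(ii) *$h_{k,z}(\omega)\to\omega$ whenever $q(\omega)>0$.*

*Then the distributions of $G_k(\omega)G_k(\omega)^t$, with $\omega\sim q$, form a least favorable sequence, and $TA_0T^t$ is minimax with constant risk $R_0$.*

**Proof.** Repeat the proof of Theorem 3.1 with $q$, $\mathcal A$ and $TA_0T^t$ in place of $1_Q$, $\mathcal P$ and $\delta^{JS}$. Condition (i) gives (3.2). If $q(\omega)>0$, then (ii) gives $\liminf_k q(h_{k,Z}(\omega))\ge q(\omega)$. The subsequence argument now yields $\liminf_k f_k(\omega)\ge q(\omega)R_0$, and (3.3) follows by integration. The remaining steps are unchanged. $\square$

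By Lemma 3.1, the priors of Section 3 satisfy (i) and (ii). They are therefore least favorable for all these losses at once, including the quadratic loss $\operatorname{tr}(\Sigma^{-1}\delta-I)^2$ on the closed cone.

Theorem 4.1 also covers priors of the earlier types. Write $\Sigma^{-1}=\Theta^t\Theta$ with $\Theta=G_k(\omega)^{-1}$, and define $G_k$ by

$$\theta_{ii}=e^{a_kx_i},\qquad \theta_{ij}=\theta_{ii}\,b_{ij}\,u_{ij}\quad(i>j).$$

Here $0<a_k\to\infty$, and the constants $b_{ij}>0$ may depend on $k$. Set $b_{jj}=u_{jj}=1$. In this parametrization $h_{k,z}$ corresponds to $\Theta\mapsto z\Theta$, that is,

$$x_i\mapsto x_i+\frac{\log z_{ii}}{a_k},\qquad u_{ij}\mapsto u_{ij}+\sum_{s=j}^{i-1}\frac{z_{is}}{z_{ii}}\,e^{a_k(x_s-x_i)}\,\frac{b_{sj}}{b_{ij}}\,u_{sj}.$$

Condition (i) holds by triangularity. Condition (ii) holds if $e^{a_k(x_s-x_i)}b_{sj}/b_{ij}\to0$ for all $j\le s<i$ whenever $q(\omega)>0$. This is so in each of the following cases.

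(a) *Truncated invariant priors.* Take $q$ uniform on $(-1,1)^m$, $a_k=\alpha\log k$ for $k\ge2$, and $b_{ij}=k^{c_{ij}}$. Here $\alpha>0$, $c_{jj}=0$ and $c_{ij}\ge c_{i-1,j}+2\alpha$. The quantity in question is at most $k^{\alpha(x_s-x_i-2)}$, which tends to zero.

(b) *The Gaussian priors of [7].* Take $q$ standard normal, $a_k=k$ and $b_{ij}=k^{(i-j)k}$. The quantity is at most $(e^{x_s-x_i}/k)^k$, which tends to zero.

## 5. Concluding remarks

The proof of Theorem 3.1 uses only covariance matrices $U\Lambda^kU^t$ whose diagonal factor has decreasing entries. Hence, for $n\ge p$ and the Stein loss, $\delta^{JS}$ remains minimax when the parameter space is restricted by this ordering.

We have been concerned only with minimaxity. The estimator $\delta^{JS}$ is known to be inadmissible for $p\ge2$, and the dominance results of [10] are a separate matter not treated here. The compactness step also gives no rate for the convergence $r(\pi_k)\to R_0$, and it would be of interest to determine that rate.
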